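# Exact complete- and single-linkage clustering with a near-linear number of distance evaluations on smoothed data in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When distances are expensive, hierarchical agglomerative clustering (HAC) is often accelerated by pruning with the triangle inequality. Such pruning works well in low dimension, but its guarantees have remained quadratic. We give a randomized algorithm that sees the data only through a distance oracle and returns the exact complete- and single-linkage dendrograms of every finite metric space. Suppose that the input consists of $N$ arbitrary points of the unit ball of $\mathbb R^m$, each perturbed by independent Gaussian noise of standard deviation $\sigma\le1$, and that distances are measured in any fixed norm. Then the algorithm evaluates $N(\sigma^{-1}\log N)^{O(m^2)}$ distances in expectation, up to a constant depending on $m$ and the norm. It is told neither the norm, the dimension nor the coordinates. The bound concerns distance evaluations, not running time. We also show that quadratically many evaluations can be necessary if the noise is very small, if the dimension is logarithmic, or if the heights of the average-linkage dendrogram are wanted.

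## 1 Introduction

The usual implementation of HAC starts by evaluating all $\binom N2$ distances. If one evaluation means solving a transportation problem or integrating along two trajectories, this step can dominate the cost.

Nanni [14] proposed to avoid most evaluations, without changing the output, by bounding distances through a few *pivots*. He proved that on data with $k$ well separated clusters, a run stopped at $k$ clusters needs only the pivot distances and the distances inside clusters. For balanced clusters this gives $O(N^2/k)$ evaluations. His experiments suggested that much more is true: on planar Gaussian clusters, the factor saved grew quickly with $N$. He asked which statistical properties of the data govern the saving.

In this paper we show that pruning can remove almost a whole factor $N$, for the entire dendrogram and with no separation between clusters. It suffices that the points are independent, lie in a normed space of fixed dimension $m$, and have an average density whose logarithm is $L$-Lipschitz at the scale of the dataset. We then need
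$$C_m\,N\,(L\log N)^{O(m^2)}$$
evaluations, where $C_m$ depends only on $m$ (Theorem 1). This covers mixtures of spherical Gaussians of common variance and, more generally, adversarial data with Gaussian noise. The norm need not be smooth or strictly convex. This matters for expensive metrics: the earth mover's distance on a fixed support comes from a polyhedral norm. The assumptions are used only to bound the cost, and the output is exact on every metric.

The main difficulty is complete linkage. Its clusters have no controlled shape, and two of them may contain many pairs at almost the maximum distance. To discard such a pair we use a pivot lying almost on a shortest path between its two points. Different pairs need different pivots, and these must be found without coordinates. We show that, for any two subsets of the data, the pairs fall into few classes that can share their pivots. We then show that the search for pivots can be shared too.

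## 2 Background and related work

We first fix the model and then review the closest results.

### 2.1 Hierarchical agglomerative clustering with a distance oracle

Let $D$ be a set of $N\ge2$ objects with a metric $d$. HAC starts from singletons and repeatedly merges the two closest clusters, breaking ties by a fixed rule. The distance between clusters $A$ and $A'$ is the minimum of $d$ over $A\times A'$ for *single linkage*, and the mean for *average linkage*. For *complete linkage* it is
$$\Delta(A,A')=\max_{a\in A,\,b\in A'}d(a,b).$$
The *dendrogram* lists the merges together with their *heights*, that is, the distances at which they occur. Heights are nondecreasing. The *clusters at height $h$* are those present after all merges of height at most $h$. Any two of them are at cluster distance more than $h$, and in complete linkage each has diameter at most $h$.

An algorithm is *exact* if it outputs the correct dendrogram with probability one on every metric. Its *cost* is the number of distinct pairs that it evaluates. Evaluated distances are stored. We write $B(x,r)$ for a closed ball and $\log$ for the binary logarithm.

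### 2.2 Related work

Eppstein [6] gives quadratic-time algorithms for general distances. With coordinates, Krznaric and Levcopoulos [12] compute complete linkage in $O(N\log N)$ time for the $L_1$ and $L_\infty$ norms in fixed dimension, and approximate it for the other $L_p$ norms. If the distance is promised to be Euclidean, coordinates can be recovered from $m+1$ pivots. None of these methods saves evaluations for an unknown norm. In doubling metrics, nets and approximate minimum spanning trees can be found with near-linearly many evaluations [9, 11], but they do not determine the exact dendrogram.

The closest work is Nanni's [14]. Augustine et al. [4] develop general techniques for saving oracle calls in proximity problems, and Hetland [10] characterizes optimal pruning for a single search query. Har-Peled [8] computes diameters by pruning pairs of cells. Dragan et al. [5] study certificates for the diameter of a graph, including those that give each pair $a,b$ a vertex $p$ with $d(a,p)+d(p,b)$ at most the diameter. We use certificates of this kind. In [5] and [14], however, each pivot is compared with all objects, which we cannot afford. We know of no earlier subquadratic bound for exact complete linkage in the oracle model on the inputs considered here.

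Several of our tools are borrowed. The input model is that of smoothed analysis [15]. Macbeath regions and their packing properties are classical [13, 7], and have been used to approximate convex bodies and diameters [1, 3]. Proposition 8 is a local version of the shape-counting argument of Ackermann et al. [2]. The short analysis of single linkage uses the empty-lune idea behind relative neighbourhood graphs [16].

## 3 HAC with pair-specific pivots

In this section $d$ is an arbitrary metric. The algorithm has two parameters, an integer $m\ge1$ and a power of two $\ell\ge2$. We remove the need to know them in Section 4.4. Put
$$\lambda=\ell^{-2},\qquad \theta=\ell^{-4m-11},\qquad k=\ell^{50m^2}.$$
Each object receives an independent uniform *label* in $[0,1]$.

### 3.1 Nets and phases

Evaluate all distances from one object $o$, and let $r_0$ be twice the largest. A *scale* is a number $2^ir_0$ with $i\in\mathbb Z$. At each scale $r$ that is needed we keep a *net* $Y_r\subseteq D$. Its points are more than $r$ apart, and every object is within $r$ of one of them. For each $y\in Y_r$ we keep the *list* $D\cap B(y,8r)$, with the distances from $y$.

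For $r\ge r_0$ take $Y_r=\{o\}$. To build $Y_r$ from $Y_{2r}$, scan the objects and add each $y$ that is not within $r$ of a point already added. To obtain its list, compare $y$ with the list of a point of $Y_{2r}$ within $2r$ of it. That list contains $D\cap B(y,8r)$.

Clustering starts at the largest scale $h$ with $Y_h=D$, where all clusters are singletons. *Phase $h$* turns the clusters at height $h$ into those at height $2h$, and the last phase has $h=r_0/2$. It is enough to find all cluster distances that are at most $2h$. The others can be replaced by $\infty$, and the usual minimum or maximum updates then perform the phase without further evaluations.

**Single linkage.** Let $r=\lambda h$. Attach each object to a point of $Y_r$ within distance $r$. This partitions $D$ into *cells*, each contained in one cluster. Evaluate all pairs of points of $Y_r$ that lie in a common list of scale $h$. These include all pairs at distance at most $3h$.

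For two clusters $A,A'$, let $\delta$ be the least of these distances between a net point of $A$ and one of $A'$. Whenever net points $y\in A$ and $y'\in A'$ satisfy
$$d(y,y')\le\min\{\delta+2r,\,3h\},\tag{1}$$
evaluate all pairs between their cells. If the closest pair $(a,b)$ of $A\times A'$ has distance at most $2h$, then it is evaluated. Indeed, its net points are within $d(a,b)+2r$ of each other, and $d(a,b)\le\delta$.

**Complete linkage.** Choose a representative in each cluster $A$, and a point $y_A\in Y_h$ within $h$ of it. Call another cluster $A'$ a *neighbour* of $A$ if its representative lies in $B(y_A,3h)$. This can be read from the lists. If $\Delta(A,A')\le2h$ then $A'$ is a neighbour of $A$, and neighbours satisfy $\Delta(A,A')\le6h$. For each pair of neighbours we call the procedure Farthest$(A,A',16h)$ described next.

### 3.2 Selecting pivots

For a pair $e=(a,b)$, write $d(e)=d(a,b)$ and define its *lens* at threshold $t$ by
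$$W_t(e)=B(a,\lambda t)\cap B(b,(1-\lambda)t).$$
A pivot in this lens proves that $d(e)\le t$. Let $U(e)$ be $d(e)$ if $e$ has been evaluated. Otherwise let it be the least value of $d(a,p)+d(p,b)$ over the pivots $p$ used so far for $e$.

The procedure, shown in Figure 1, lowers a threshold $t_j$ towards $\Delta(A,A')$. Each pair draws its pivots from a *room* $R_j(e)$. This is an intersection of balls that approximates its lens, and we store the objects in it. It would be too expensive for each pair to filter its room through its own lens. Instead, a few pairs become *guides*, and every other pair uses the lens of a guide that looks similar on a sample.

---

**Algorithm:** Farthest
**Input:** disjoint nonempty sets $A,A'\subseteq D$ and a scale $t_0$
**Output:** $\Delta(A,A')$

1. Make every $e=(a,b)\in A\times A'$ active. Set $R_0(e)=B(y,2\lambda t_0)$, where $y\in Y_{\lambda t_0}$ is within $\lambda t_0$ of $a$.
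2. For each level $j=0,\dots,\ell-1$, perform steps 3–6.
3. Evaluate and deactivate each active $e$ with $|D\cap R_j(e)|<k$.
4. For each remaining active $e=(a,b)$, let its *sample* $S(e)$ be the $k$ objects of $R_j(e)$ with the smallest labels. Evaluate $d(a,p)$ and $d(b,p)$ for all $p\in S(e)$.
5. Set $t_{j+1}=\frac12\big(t_j+\max_{e\in A\times A'}U(e)\big)$, and write $W=W_{t_{j+1}}$.
6. Start with no guides. For each active $e$ in turn, look for a guide $g$ that passes the following tests, trying (T2) only if (T1) holds:
   - (T1) $|S(e)\cap S(g)|\ge\theta k$;
   - (T2) at most $\theta k$ points of $S(e)$ lie in exactly one of $W(e)$ and $W(g)$.

   If there is none, make $e$ a guide and take $g=e$. Set $R_{j+1}(e)=R_j(e)\cap W(g)$.
7. After the last level, while the maximum of $U$ is not attained by an evaluated pair, evaluate a pair attaining it. Return the maximum.

---

**Fig. 1.** Exact computation of a complete-linkage distance

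Test (T1) needs no evaluations. Test (T2) and the update of the room only compare the endpoints of $g$ with objects of $R_j(e)$.

**Proposition 1.** *For every choice of $m$ and $\ell$, both clustering algorithms are exact.*

*Proof.* We always have $U(e)\ge d(e)$, so step 7 returns $\Delta(A,A')$. By Section 3.1, each phase therefore finds all cluster distances that are at most $2h$. □

Apart from evaluations, the number of arithmetic operations is polynomial in $N$ and in the logarithm of the ratio between the largest and smallest distances. We do not claim that it is subquadratic.

## 4 Performance evaluation

We now bound the cost on random data in a normed space, and then show some limits on any improvement.

### 4.1 Smooth datasets

Let $\|\cdot\|$ be a norm on $\mathbb R^m$ with unit ball $K$. Normalize volume so that $\operatorname{vol}K=1$, and take densities with respect to this volume.

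**Definition 1 ($L$-smoothness).** *Let $L\ge1$. A random dataset $D=\{x_1,\dots,x_N\}$ with $d(x,y)=\|x-y\|$ is* $L$-smooth *if:*

- *the points are independent, with densities $f_1,\dots,f_N$;*
- *$D\subseteq K$ with probability at least $1-1/N$;*
- *the average $f=\frac1N\sum_if_i$ is positive on $2K$ and satisfies $|\ln f(x)-\ln f(y)|\le L\|x-y\|$ there.*

The algorithm is invariant under scaling, so the use of the unit ball is only a normalization.

**Theorem 1.** *There is an exact algorithm for complete and single linkage, given only the distance oracle, with the following property. On every $L$-smooth dataset in every $m$-dimensional normed space, its cost is at most*
$$C_m\,N\,(L\log N)^{c\,m^2},$$
*both in expectation and with probability at least $1-3/N$. Here $c$ is an absolute constant and $C_m$ depends only on $m$.*

**Corollary 1.** *Fix a norm on $\mathbb R^m$. Let $x_i=y_i+\sigma g_i$, where the $y_i$ are arbitrary points of the Euclidean unit ball, the $g_i$ are independent standard Gaussian vectors and $0<\sigma\le1$. Then the expected cost is $N(\sigma^{-1}\log N)^{O(m^2)}$, up to a constant depending on $m$ and the norm.*

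*Proof.* With probability at least $1-1/N$, all points have norm at most some $R=O(1+\sigma\sqrt{\log N})$, which we take to be at least 1. On $2RK$ each $\ln f_i$ is $O(R/\sigma^2)$-Lipschitz, and hence so is $\ln f$. After scaling by $1/R$, the dataset is $L$-smooth with $L=O(\sigma^{-2}+\log N)$. □

To prove the theorem, let $\ell$ be the least power of two above $C'_mL\log N$. We take $C'_m$ large enough that $\ell$ exceeds every constant below that depends only on $m$. Write $X\lesssim Y$ for $X\le\ell^{O(m^2)}Y$. The goal is a cost $\lesssim N$. Since the cost never exceeds $N^2$, we may assume $N\ge\ell^{c_0m^2}$ for a large absolute constant $c_0$.

We often use the standard packing bound. A ball of radius $R$ contains at most $(1+2R/r)^m$ points that are pairwise more than $r$ apart. It is therefore covered by that many balls of radius $r$ centred in it.

For $x\in K$, integrating $f$ over $B(x,1/L)$ gives $f(x)\le 3L^m\le\ell^m\le N$. Let $n_q(Q)$ denote the number of objects in $Q$ with label at most $q$.

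**Proposition 2.** *With probability at least $1-3/N$, the following hold. The labels are distinct, $D\subseteq K$, and all distances are at least $N^{-5}$. Moreover, for every $x\in K$, every $q\in(0,1]$ and every convex $Q\subseteq B(x,1/\ell)$,*
$$\mu/\ell-\ell\le n_q(Q)\le\ell\mu+\ell,\qquad\text{where }\mu=qNf(x)\operatorname{vol}Q.\tag{2}$$

*Proof.* On $K$ we have $f_i\le Nf\le N^2$. So two given points lie in $K$ within $N^{-5}$ of each other with probability at most $N^{-3}$. It remains to show that (2) fails with probability at most $1/N$. In this proof, implicit constants depend on $m$.

By John's theorem, choose coordinates in which $K$ lies between the Euclidean balls of radii $1$ and $\sqrt m$. There are $N^{O(1)}$ simplices $\Sigma\subseteq 2K$ with vertices in $N^{-4}\mathbb Z^m$. Each $n_q(\Sigma)$ is a sum of independent indicators with mean $\nu=qN\int_\Sigma f$. By Chernoff's bound, with probability at least $1-1/N$,
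$$\nu/2-O(\log N)\le n_q(\Sigma)\le2\nu+O(\log N)$$
for all these simplices and all powers of two $q\in[N^{-2}/2,1]$.

Suppose that $q$ and $\operatorname{vol}Q$ are both at least $N^{-2}$. Take a simplex of maximum volume in the closure of $Q$. Its dilate by $m+2$ about its centroid contains $Q$. The simplex thus has volume $\Omega(N^{-2})$ and bounded diameter, so it contains a ball of radius $\Omega(N^{-2})$ about its centroid. Round its dilates by $1/2$ and $2(m+2)$ to the grid. This gives grid simplices $\Sigma^-\subseteq Q\subseteq\Sigma^+\subseteq B(x,1/L)$ of volume $\Theta(\operatorname{vol}Q)$. On them $f=\Theta(f(x))$. Rounding $q$ as well, we get
$$\Omega(\mu)-O(\log N)\le n_q(Q)\le O(\mu+\log N),$$
which implies (2).

Otherwise $\mu\le1$ and the lower bound is trivial. For the upper bound, increase $q$ to $N^{-2}$ if it is smaller, and enlarge $Q$ within $B(x,1/\ell)$ to volume $N^{-2}$ if it is smaller. We still have $\mu\le1$, and the previous case gives $n_q(Q)=O(\log N)$. □

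From now on we assume this event. It holds for all convex sets at once, so the rest of the argument is deterministic. Covering $K$ by balls of radius $1/\ell$ gives, for every convex $Q$,
$$|D\cap Q|\lesssim N\operatorname{vol}Q+1.\tag{3}$$

### 4.2 Classes of pairs

For $e=(a,b)$ put $v=b-a$ and $z_e=a+\lambda v$. For $t>\|v\|$ define
$$M_t(e)=M_t(v)=\{w:\|v+w\|\le t,\ \|v-w\|\le t\}.$$
This symmetric convex body is the Macbeath region of $tK$ at $v$, translated to the origin.

**Proposition 3.** *Let $M=M_t(e)$, $H=W_t(e)-z_e$, $s=t-d(e)>0$ and $0<\beta<1$.*

*(a) $sK\subseteq M\subseteq tK$ and $\operatorname{vol}M\le2^{m+1}t^{m-1}s$.*

*(b) $\lambda M\subseteq H\subseteq M$.*

*(c) If $(t+d(e))/2\le t'\le t$, then $\frac12M\subseteq M_{t'}(e)\subseteq M$.*

*(d) If $v'-v\in\beta M$, then $(1-\beta)M\subseteq M_t(v')\subseteq(1+\beta)M$.*

*(e) If $e'=(a',b')$ and $a'-a,\ b'-b\in\beta\lambda M$, then $(1-\beta)H\subseteq W_t(e')-z_e\subseteq(1+\beta)H$.*

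*Proof.* The inclusions in (a) and (c) follow from the triangle inequality. For the volume bound, take a linear functional $\varphi$ of norm one with $\varphi(v)=\|v\|$. Then $|\varphi|\le s$ on $M$. The translates of $M$ by $2si\,v/\|v\|$, for integers $0\le i\le t/(2s)$, have disjoint interiors and lie in $2tK$.

For (b), note that $w\in H$ exactly when $\|v+w/\lambda\|\le t$ and $\|v-w/(1-\lambda)\|\le t$. Both inclusions follow by convexity.

Finally, if $C$ is convex and $\pm\xi\in\beta C$, then $(1-\beta)C\subseteq C+\xi\subseteq(1+\beta)C$. For (d), apply this to $tK-v$ and $tK+v$, whose intersection is $M$. For (e), apply it to the two balls whose intersection is $H$. Both contain $\lambda M$. □

The next proposition is the geometric reason for the saving. If no distance between two sets exceeds $t$, then the difference vector of a pair determines its position up to its Macbeath region.

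**Proposition 4.** *Let $A,A'\subseteq\mathbb R^m$ be finite, $t>\Delta(A,A')$ and $0<\varepsilon\le1$. Then $A\times A'$ can be partitioned into classes such that:*

- *if $e=(a,b)$ and $(a',b')$ are in the same class, then $a'-a,\ b'-b\in\varepsilon M_t(e)$;*
- *for any choice of one pair $e$ per class, $\sum\operatorname{vol}M_t(e)\le(51/\varepsilon)^{2m}t^m$.*

*Proof.* Put $\delta=\varepsilon/16$. Choose a maximal family of pairs $(a_i,b_i)$, with differences $v_i$ and regions $M_i=M_t(v_i)$, such that the sets $v_i+\delta M_i$ are disjoint. These sets lie in $tK$, so $\sum_i\operatorname{vol}M_i\le(t/\delta)^m$.

Assign each $e=(a,b)$ to an index $i$ for which $v+\delta M_t(v)$ meets $v_i+\delta M_i$. Applying Proposition 3(d) at a common point gives $\frac12M_i\subseteq M_t(v)\subseteq2M_i$. Hence $v-v_i\in3\delta M_i$.

Put $w=a-a_i$. The crossed pairs $(a,b_i)$ and $(a_i,b)$ also belong to $A\times A'$, so
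$$v_i-w=b_i-a\in tK,\qquad v+w=b-a_i\in tK.$$
Thus $-w\in tK-v_i$ and $w\in tK-v\subseteq(1+3\delta)(tK-v_i)$. It follows that $w\in2M_i$.

Cover $2M_i$ by at most $(5/\delta)^m$ translates of $\delta M_i$. Split the pairs assigned to $i$ according to a translate containing $w$. Within a class, $a'-a\in2\delta M_i$ and $b'-b\in8\delta M_i\subseteq\varepsilon M_t(e)$. The sum of the volumes is at most $(5/\delta)^m2^m(t/\delta)^m$. □

### 4.3 The cost of one cluster distance

Fix a call of Farthest with $2\Delta\le t_0\le32$, where $\Delta=\Delta(A,A')$. Write $M_j(e)=M_{t_j}(e)$. Every room of $e=(a,b)$ is convex and lies in $B(a,3\lambda t_0)\subseteq B(a,1/(2\ell))$.

We first record how samples measure volume. Suppose that $e$ has a sample at level $j$, with largest label $q$. Then $n_q(R_j(e))=k$, and (2) gives
$$k/(2\ell)\le qNf(a)\operatorname{vol}R_j(e)\le2\ell k.\tag{4}$$
If a convex $Q\subseteq R_j(e)$ occupies a fraction $x$ of the volume of the room, a second application of (2) gives
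$$xk/\ell^3-\ell\le|S(e)\cap Q|\le\ell^3xk+\ell.\tag{5}$$

Using the lens of a guide may cut off part of a pair's own lens. We show that the loss at each level is so small that a central part always remains.

**Proposition 5.** *Let $\gamma_j=1-j/(2\ell)$. For $0\le j\le\ell$ we have $0<t_j-\Delta\le(3/4)^jt_0$, and every pair for which $R_j(e)$ is defined satisfies*
$$z_e+\gamma_j\lambda M_j(e)\subseteq R_j(e),\qquad\operatorname{vol}R_j(e)\le\ell^7\operatorname{vol}M_j(e).\tag{6}$$

*Proof.* For $j=0$, the room contains the lens, and its volume is $(2\lambda t_0)^m\le(t_0/2)^m$. So (6) follows from Proposition 3(a,b).

Assume the claim at level $j$, and let $e$ have a sample. By (5), (6) and the choice of $\theta$, every convex $Q\subseteq R_j(e)$ satisfies
$$\operatorname{vol}Q\ge\ell^{-4m}\operatorname{vol}M_j(e)\quad\Longrightarrow\quad|S(e)\cap Q|\ge\ell\theta k-\ell>\theta k.\tag{7}$$

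*The threshold.* By (7), some pivot lies in $z_e+\frac\lambda2M_j(e)$. By Proposition 3(b,c), this set is contained in the lens at threshold $(t_j+d(e))/2$. So after step 4,
$$U(e)\le(t_j+d(e))/2.\tag{8}$$
This also holds for evaluated pairs. Hence $\Delta\le\max U\le(t_j+\Delta)/2$, and $t_{j+1}-\Delta$ is between $\frac12$ and $\frac34$ of $t_j-\Delta$. Proposition 3(c) now gives
$$\tfrac12M_j(e)\subseteq M_{j+1}(e)\subseteq M_j(e).\tag{9}$$

*The inclusion.* Let $g$ be the guide used by $e$. Then (T2) holds, also when $g=e$. Take $x\in z_e+\gamma_{j+1}\lambda M_{j+1}(e)$. The body
$$x+\tfrac{\lambda}{2\ell}M_{j+1}(e)\subseteq z_e+\gamma_j\lambda M_{j+1}(e)$$
lies in $R_j(e)\cap W(e)$ and is symmetric about $x$. If $x\notin W(g)$, a hyperplane through $x$ cuts off a half of this body that misses the convex set $W(g)$. That half has volume at least $\frac12(\lambda/(4\ell))^m\operatorname{vol}M_j(e)$. By (7) it contains more than $\theta k$ sample points, contradicting (T2). Hence $x\in R_{j+1}(e)$.

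*The volume.* By (T2), $|S(e)\cap R_{j+1}(e)|\le|S(e)\cap W(e)|+\theta k$. Apply (5) to both sides, using $\operatorname{vol}W(e)\le\operatorname{vol}M_{j+1}(e)$. This gives
$$\operatorname{vol}R_{j+1}(e)\le\ell^6\operatorname{vol}M_{j+1}(e)+\ell^3(\theta+2\ell/k)\operatorname{vol}R_j(e).$$
By (6) and (9), the right side is at most $(\ell^6+2^{m+1}\theta\ell^{10})\operatorname{vol}M_{j+1}(e)\le\ell^7\operatorname{vol}M_{j+1}(e)$. □

For the analysis of level $j$, take the classes of Proposition 4 with $t=t_j$ and $\varepsilon=\ell^{-7m-19}$. The algorithm does not know these classes, but its tests detect them well enough.

**Proposition 6.** *Let $e$ and $g$ have samples at level $j$.*

*(a) If they are in the same class, they pass (T1) and (T2).*

*(b) If they pass (T1), then $R_j(e)\subseteq z_g+\ell^{O(m)}M_j(g)$.*

*Proof.* (a) Put $M=M_j(e)$. We have $z_g-z_e\in\varepsilon M$, and $\frac12M\subseteq M_j(g)\subseteq2M$ by Proposition 3(d). By (6), both rooms therefore contain $Q=z_e+\frac\lambda8M$. By (7), both samples have more than $\theta k$ points in $Q$. Each meets $Q$ in an initial segment of $D\cap Q$ in label order, so (T1) holds.

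For (T2), put $M'=M_{j+1}(e)$, $H=W(e)-z_e$ and $\beta=2\varepsilon/\lambda$. By (9) and Proposition 3(e), the symmetric difference of the two lenses, translated by $-z_e$, lies in the shell $(1+\beta)H\setminus(1-\beta)H$.

Take a maximal family of disjoint translates of $\frac12\beta\lambda M'$ centred in this shell. Since $\lambda M'\subseteq H$, they lie in $(1+2\beta)H\setminus(1-2\beta)H$, which has volume at most $8m\beta\operatorname{vol}M'$. Doubling them gives a cover of the shell by at most $\varepsilon^{-m}$ convex sets, of total volume at most $\ell\beta\operatorname{vol}M'$. Also $\operatorname{vol}R_j(e)\ge\ell^{-3m}\operatorname{vol}M'$ by (6). Intersect the covering sets with the room and sum (5). The number of sample points in the symmetric difference is at most
$$\ell^{3m+4}\beta k+\ell\varepsilon^{-m}=2\ell^{-4m-13}k+\ell^{7m^2+19m+1}\le\theta k.$$

(b) We use the following fact about convex bodies $Q'\subseteq Q$:
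$$\operatorname{vol}Q'\ge x\operatorname{vol}Q\quad\Longrightarrow\quad Q-Q\subseteq(m/x)(Q'-Q').\tag{10}$$
To see it, fix a direction. Let $u$ be the length of the longest chord of $Q$ in that direction, and $\pi$ the measure of the projection of $Q$ along it. The Euclidean volume of $Q$ lies between $u\pi/m$ and $u\pi$; the lower bound holds because the Steiner symmetral contains a double cone. So $Q'$ has a parallel chord of length at least $xu/m$, which proves (10).

By (T1) and (5), $R_j(e)\cap R_j(g)$ occupies a fraction at least $\theta/\ell^4$ of $R_j(e)$. By (6), $z_g+\frac\lambda2M_j(g)$ occupies a fraction at least $\ell^{-3m-7}$ of $R_j(g)$. Two applications of (10) put both $R_j(g)-R_j(g)$ and $R_j(e)-R_j(e)$ inside $\ell^{O(m)}M_j(g)$. The two rooms intersect and $z_g\in R_j(g)$, so (b) follows. □

**Proposition 7.** *On the event of Proposition 2, every call Farthest$(A,A',t_0)$ with $2\Delta(A,A')\le t_0\le32$ has cost $\lesssim Nt_0^m+1$, once the nets are built.*

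*Proof.* Fix a level $j$ and a class that contains a pair active at the start of the level. Let $V$ be the largest value of $\operatorname{vol}M_j(e)$ in the class. By Proposition 3(d), all these values are at least $2^{-m}V$. By (3), the pairs of the class have $\lesssim NV+1$ distinct endpoints. We charge $\lesssim NV+1$ evaluations to the class in each step.

*Step 3.* Suppose that some $e=(a,b)$ in the class is deactivated. Its room has fewer than $k$ objects, so (2) and (6) give $Nf(a)V\lesssim1$. All first endpoints of the class lie in $a+\varepsilon M_j(e)\subseteq B(a,1/\ell)$. By (2) there are $\lesssim1$ of them. The whole class thus has $\lesssim NV+1$ pairs.

*Step 4.* Among the pairs of the class that have samples, take the pair $g=(a,b)$ whose sample has the largest label, say $q$. By Proposition 6, all samples of the class lie in the convex set
$$Q=\big(z_g+\ell^{O(m)}M_j(g)\big)\cap B(a,1/\ell),$$
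and their labels are at most $q$. Since $\operatorname{vol}Q\lesssim\operatorname{vol}R_j(g)$, (4) and (2) give $n_q(Q)\lesssim1$. The class therefore uses $\lesssim1$ pivots in total, each compared with $\lesssim NV+1$ endpoints.

*Step 6.* We charge each evaluation to the class of the guide involved. By Proposition 6(a), a class contains at most one guide $g$. By Proposition 6(b), the endpoints of $g$ are compared only with objects in $z_g+\ell^{O(m)}M_j(g)$. By (3) there are $\lesssim NV+1$ such objects.

We now sum over classes. At level $0$ we have $V\ge(t_0/2)^m$. At a later level, an active pair had a sample at the previous level, so (4), (6), (9) and $f\le\ell^m$ give $1\lesssim NV$. In both cases $NV+1\lesssim(N+t_0^{-m})V$. Proposition 4 gives $\sum V\lesssim t_0^m$. Hence each of the $\ell$ levels costs $\lesssim Nt_0^m+1$.

Finally, step 7 evaluates nothing. A pair $e$ that is still unevaluated had a sample at level $j=\ell-1$. By (4) and (6), $N\operatorname{vol}M_j(e)\ge\ell^{-m-7}$, so Proposition 3(a) gives $t_j-d(e)\ge N^{-2}$. On the other hand, $t_j-\Delta\le32(3/4)^{\ell-1}<N^{-2}/2$. By (8), $U(e)\le t_j-N^{-2}/2<\Delta$. □

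### 4.4 The cost of the whole dendrogram

It remains to bound the number of calls. The next statement needs no randomness.

**Proposition 8.** *There is a constant $\kappa$, depending only on $m$, with the following property. For every finite subset of an $m$-dimensional normed space and every $h>0$, a ball of radius $h$ meets at most $\kappa$ complete-linkage clusters at height $h$.*

*Proof.* Choose an integer $J$ with $2^J\ge2\cdot9^m$, and put $P=(1+16J)^m$ and $\kappa=2^{P+2}$. If $h$ is less than the smallest distance, the packing bound gives at most $3^m$ clusters. So it suffices to pass from $h/2$ to $h$.

Let $Z\subseteq B(x,2h)$ be the union of the clusters at height $h$ that meet $B(x,h)$. For $\tau\le h$, let $n(\tau)$ be the number of clusters at height $\tau$ contained in $Z$. By induction and covering, $n(h/2)\le9^m\kappa$.

Put $\xi=h/(2J)$, and cover $B(x,2h)$ by $P$ balls of radius $\xi/2$. The *type* of a cluster is the set of these balls that it meets. Two clusters in $Z$ at height $\tau$ with the same type have $\Delta\le\tau+\xi$. They cannot both remain unmerged at height $\tau+\xi$. Thus at most $2^P$ clusters remain unmerged, and
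$$n(\tau+\xi)\le n(\tau)/2+2^P\qquad\text{for }\tau+\xi\le h.$$
After $J$ steps, $n(h)\le2^{-J}9^m\kappa+2^{P+1}\le\kappa$. □

*Proof of Theorem 1.* On the event of Proposition 2 we have $r_0\le4$, so $h\le2$ in every phase. Only $O(\log N)$ scales are used. When $Y_r$ is built, an object is compared only with net points within $18r$ of it, and there are at most $37^m$ of these. So the nets cost $\lesssim N$.

Consider a phase of complete linkage. By Proposition 8, there are $\lesssim\min\{N,h^{-m}\}$ clusters, each with at most $7^m\kappa$ neighbours. By Proposition 7, the phase costs
$$\lesssim\min\{N,h^{-m}\}\,(Nh^m+1)\le 2N.$$

Consider a phase of single linkage. The evaluated pairs of net points are at distance at most $16h$, so by packing there are $\lesssim N$ of them. We show that both cells in (1) have $\lesssim1$ objects. Let $x$ be the point of the segment $yy'$ at distance $8r$ from $y$. If $B(x,r)$ contained an object, its net point $y''$ would satisfy $d(y,y'')\le10r\le h$, and so would belong to the cluster of $y$. It would also satisfy
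$$d(y'',y')\le d(y,y')-6r<\min\{\delta,3h\},$$
contradicting the definition of $\delta$. So $B(x,r)$ is empty, and (2) gives $Nf(y)r^m\le\ell^2$. By (2) again, the cell of $y$ has at most $\ell^3+\ell$ objects. The same holds for $y'$, and the phase costs $\lesssim N$.

This proves the bound when $m$ and $\ell$ are known. Otherwise, run one copy of the algorithm for each $m\le\log N$ and each power of two $2\le\ell\le N$. Allow the copies one evaluation each in turn, and stop when one finishes. Every copy is exact by Proposition 1, and the cost grows by a factor $O(\log^2N)$. Finally, failure of the event of Proposition 2 adds at most $(3/N)N^2$ to the expectation. □

### 4.5 Limits of pruning

Three elementary adversary arguments show that the theorem needs some restriction on the noise, the dimension and the linkage.

**Proposition 9.** *The following hold for every exact algorithm, with Euclidean distances.*

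*(a) For even $N$ there are centres in the unit disc such that, under Gaussian noise with $\sigma\le N^{-3}$, single and complete linkage each cost at least $N^2/4$ with probability $1-o(1)$.*

*(b) For standard Gaussian points in dimension $m\ge C\log N$, where $C$ is a large absolute constant, they each cost $\binom N2$ with probability $1-o(1)$.*

*(c) For independent points with densities in dimension $m\ge2$, average linkage, with its heights, costs $\binom N2$ almost surely.*

*Proof.* A pair must be evaluated if its distance alone can be changed so as to give a metric with a different dendrogram.

(a) Put $\delta=N^{-2}$, and take the centres $(\pm\frac12,i\delta)$ for $1\le i\le N/2$. With probability $1-o(1)$, no point moves by more than $\delta/32$. Distances within a column then lie in $[\delta/2,1/4]$, and distances across the columns lie strictly between $1-\delta/4$ and $1+\delta/4$. Changing any one cross distance to either of these two values preserves all triangle inequalities. The lower value changes the last height of single linkage, and the upper value changes that of complete linkage.

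(b) By Gaussian concentration, with probability $1-o(1)$ all distances lie in some interval $[s,1.1s]$. Lowering any one of them to $0.9s$ gives a metric with a different first height.

(c) Almost surely all triangle inequalities are strict, so any one distance can be changed slightly. But the dendrogram determines the sum of all distances, because a merge of $A$ and $A'$ contributes $|A||A'|$ times its height. □

## 5 Conclusions

We have shown that, on smooth data in any normed space of fixed dimension, the triangle inequality is enough to obtain the exact complete- and single-linkage dendrograms from a near-linear number of distances. For fixed $L$, the factor saved over the full distance matrix is $N/\operatorname{polylog}N$. No separation between clusters is needed.

The result is asymptotic. The exponents of the logarithm are large, the constant of Proposition 8 is at least doubly exponential in $m$, and the bookkeeping is not subquadratic. The smoothness condition also excludes densities with a sharp boundary, such as the uniform density on a cube. It remains open whether the bound extends to such densities, and whether the running time can be made near-linear as well.

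## References

1. A. Abdelkader and D. M. Mount. Economical Delone sets for approximating convex bodies. In *SWAT*, 2018.
2. M. R. Ackermann, J. Blömer, D. Kuntze, and C. Sohler. Analysis of agglomerative clustering. *Algorithmica*, 69:184–215, 2014.
3. S. Arya, G. D. da Fonseca, and D. M. Mount. Near-optimal ε-kernel construction and related problems. In *SoCG*, 2017.
4. J. Augustine, S. Shetiya, M. Esfandiari, S. Basu Roy, and G. Das. A generalized approach for reducing expensive distance calls for a broad class of proximity problems. In *SIGMOD*, 2021.
5. F. Dragan, G. Ducoffe, M. Habib, and L. Viennot. Certificates in P and subquadratic-time computation of radius, diameter, and all eccentricities in graphs. In *SODA*, 2025. arXiv:1803.04660.
6. D. Eppstein. Fast hierarchical clustering and other applications of dynamic closest pairs. In *SODA*, pages 619–628, 1998.
7. G. Ewald, D. G. Larman, and C. A. Rogers. The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17:1–20, 1970.
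8. S. Har-Peled. A practical approach for computing the diameter of a point set. In *SoCG*, 2001.
9. S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 35(5):1148–1184, 2006.
10. M. L. Hetland. Optimal metric search is equivalent to the minimum dominating set problem. arXiv:2008.09607, 2020.
11. J. Höckendorff, F. Hommelsheim, C. Sohler, and D. Yue. Tight bounds for (1+ε)-approximation for minimum spanning trees in doubling metrics. arXiv:2607.13284, 2026.
12. D. Krznaric and C. Levcopoulos. Optimal algorithms for complete linkage clustering in d dimensions. *Theor. Comput. Sci.*, 286(1):139–149, 2002.
13. A. M. Macbeath. A theorem on non-homogeneous lattices. *Ann. of Math.*, 56:269–293, 1952.
14. M. Nanni. Hierarchical agglomerative clustering in presence of expensive metrics. Technical report, ISTI-CNR, Pisa. Short version in *PAKDD*, 2005.
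15. D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3):385–463, 2004.
16. G. T. Toussaint. The relative neighbourhood graph of a finite planar set. *Pattern Recognition*, 12(4):261–268, 1980.
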